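\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gbar}{\bar{\mathcal{G}}}
\newcommand{\anorm}[1]{\|#1\|_\alpha}

\title{On the Convergence of Server Momentum in Federated Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated General Momentum (FedGM) adds quasi-hyperbolic momentum to the server
step of Federated Averaging. Sun, Wu, Huang and Zhang stated a nonconvex
convergence bound for FedGM under stagewise hyperparameter schedules. We give a
short, self-contained proof of that bound. We treat the server as a linear
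filter which contracts the norm that the theorem measures, and which nearly
preserves slowly varying sequences. One descent inequality then gives both their
full participation theorem and their partial participation theorem, over the
whole stated range of step sizes and with no larger constants. The argument also
avoids two unjustified steps in the original proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Federated Averaging (FedAvg) \citep{mcmahan}, clients take several stochastic
gradient steps on their own data, and a server averages the resulting updates.
Passing this average through a momentum step often helps when the clients' data
differ \citep{hsu}. \citet{sun24} introduced FedGM, whose server uses
quasi-hyperbolic momentum \citep{ma} with hyperparameters that change in stages.
Their main result (Theorem~4.1 there) bounds the average squared gradient when
all clients participate. A companion result (Theorem~4.6 there) allows client
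sampling.

We know of no proofs of these results other than the original ones. There are
three reasons to look for another.

(1) Heavy bookkeeping. The original proof unrolls the momentum buffer into a
double sum and reweights each term stage by stage. It carries the accumulated
local gradient through every estimate in order to cancel it at the end. It also
imports its client drift bound from \citet{reddi}.

(2) Separate treatment of client sampling. Partial participation needs a second
and longer computation.

(3) Two gaps. The proof treats two correlated quantities as orthogonal. It also
uses an inequality between hyperparameters that the hypotheses do not imply
(Remark~\ref{rem:gaps}).

Our approach is to split the aggregated update into gradient, noise and drift,
and to use the fact that the server acts linearly on the three parts. Each part
needs one property of the server. The \emph{gradient} varies slowly, so it passes
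almost unchanged. The \emph{drift} is small, and the server does not amplify it.
The \emph{noise} is only delayed, and a small shift of the iterate undoes the
delay.

The contributions are as follows.
\begin{itemize}
\item We prove one bound for any number of sampled clients
(Theorem~\ref{thm:main}), from two elementary lemmas and one descent inequality.
No result from the federated learning or momentum literature is assumed.
\item We deduce both theorems of \citet{sun24} as stated
(Corollaries~\ref{cor:full} and~\ref{cor:partial}). This includes the admissible
schedules that their argument does not reach.
\end{itemize}

Section~\ref{sec:background} recalls the algorithm, Section~\ref{sec:filter}
rewrites it as a filter, and Section~\ref{sec:convergence} states the results.
Related work and the complete proofs are in the Appendix.

\section{Background: FedAvg and Multistage FedGM}
\label{sec:background}

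The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb{R}^d$, where
$f_i$ is the loss of client $i$, from a fixed starting point $x_0$. In round
$t=0,\dots,T-1$ the server draws a uniformly random set $\mathcal{S}_t$ of $m$
clients. Full participation is the case $m=n$. Each selected client computes
\[
x^i_{t,0}=x_t,\qquad x^i_{t,k+1}=x^i_{t,k}-\eta_l\, g^i_{t,k}\qquad(0\le k<K),
\]
where $g^i_{t,k}$ is a stochastic gradient of $f_i$ at $x^i_{t,k}$. The server
forms $\Delta_t=\frac1m\sum_{i\in\mathcal{S}_t}(x_t-x^i_{t,K})$. FedAvg would now
subtract $\Delta_t$ from $x_t$. Multistage FedGM divides the rounds into $S$
consecutive stages of lengths $T_1,\dots,T_S$, sets $d_0=0$, and in stage $s$ uses
\begin{equation}
\label{eq:fedgm}
d_{t+1}=(1-\beta_s)\Delta_t+\beta_s d_t,\qquad
x_{t+1}=x_t-\eta_s\bigl[(1-\nu_s)\Delta_t+\nu_s d_{t+1}\bigr].
\end{equation}
As usual, the learning rates are positive and $\beta_s,\nu_s\in[0,1]$ are
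averaging weights. The schedule obeys the constraints of \citet{sun24}: for some
constants $W_1,W_2$ and all $s$,
\begin{equation}
\label{eq:schedule}
\eta_1\ge\dots\ge\eta_S,\qquad \beta_1\le\dots\le\beta_S<1,\qquad
\frac{\eta_s\beta_s\nu_s}{1-\beta_s}=W_1,\qquad T_s\eta_s=W_2 .
\end{equation}
Write $\bar\eta=\frac1S\sum_s\eta_s$ and $C_\eta=\eta_1/\eta_S$. The quantity to
be bounded is
\[
\Gbar=\frac1S\sum_{s=1}^S\frac1{T_s}\sum_{t\text{ in stage }s}\E\|\nabla f(x_t)\|^2 .
\]

\section{FedGM: Server Momentum as a Linear Filter}
\label{sec:filter}

Put $\gamma=\eta_lK$, $w=\gamma W_1$ and $g_t=\Delta_t/\gamma$. For a round $t$ in
stage $s$, write $\beta_t$ for its momentum factor, and set
$\alpha_t=\gamma\eta_s$ and $\theta_t=\beta_s\nu_s\in[0,1]$. The third constraint
in \eqref{eq:schedule} becomes
\begin{equation}
\label{eq:balance}
\alpha_t\theta_t=w(1-\beta_t).
\end{equation}
For a sequence $y=(y_t)$ of vectors or scalars, define the buffer $My$ and the
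output $Hy$ by
\[
(My)_0=0,\qquad (My)_{t+1}=(1-\beta_t)y_t+\beta_t(My)_t,\qquad
(Hy)_t=(1-\theta_t)y_t+\theta_t(My)_t .
\]
Both maps are linear, and \eqref{eq:fedgm} says that
$x_{t+1}=x_t-\alpha_t(Hg)_t$. By \eqref{eq:balance}, whatever the filter withholds
is added to the buffer:
\begin{equation}
\label{eq:conservation}
\alpha_t\bigl(y_t-(Hy)_t\bigr)=w\bigl((My)_{t+1}-(My)_t\bigr).
\end{equation}

Let $A=\sum_{t<T}\alpha_t=\gamma SW_2$. For a random vector $X$ and random
sequences $y,y'$, set
\[
|X|=(\E\|X\|^2)^{1/2},\qquad
\langle y,y'\rangle_\alpha=\frac1A\sum_{t<T}\alpha_t\,\E\langle y_t,y'_t\rangle,
\qquad \anorm{y}^2=\langle y,y\rangle_\alpha .
\]
In stage $s$ the weight $\alpha_t/A$ equals $1/(ST_s)$. Hence, with
$G_t=\nabla f(x_t)$,
\begin{equation}
\label{eq:weights}
\Gbar=\anorm{G}^2,\qquad \frac1A\sum_{t<T}\alpha_t^2=\gamma\bar\eta .
\end{equation}
These two identities replace all stage-by-stage summation.

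\section{Convergence Analysis of Multistage FedGM}
\label{sec:convergence}

The assumptions are those of \citet{sun24}. Client sets and minibatches are drawn
independently of each other and of the past.

\begin{assumption}[Smoothness]
\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^*=\min f$ is finite.
\end{assumption}

\begin{assumption}[Bounded Local Variance]
\label{as:local}
The error $\varepsilon^i_{t,k}=g^i_{t,k}-\nabla f_i(x^i_{t,k})$ has mean zero given
all earlier draws, and $\E\|\varepsilon^i_{t,k}\|^2\le\sigma_l^2$.
\end{assumption}

\begin{assumption}[Bounded Global Variance]
\label{as:global}
For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.
\end{assumption}

Let $q=\frac{n-m}{m(n-1)}$, with $q=0$ when $m=n$. The sizes of the noise and of
the drift are measured by
\[
\sigma^2=\frac{\sigma_l^2}{mK}+q\,\sigma_g^2,\qquad
\zeta^2=\eta_l^2L^2\bigl(K\sigma_l^2+K^2\sigma_g^2\bigr).
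\]

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:global} and \eqref{eq:schedule} hold. If
$\eta_lKL\le\frac18$ and $\eta_lKL(\eta_1+2C_\eta W_1)\le\frac{18}{17}$, then
\[
\Gbar\le\frac{64}{17}\,\frac{f(x_0)-f^*}{SW_2\eta_lK}
+\frac{12}{7}\,\eta_lKL(\bar\eta+2W_1)\,\sigma^2+7\zeta^2 .
\]
\end{theorem}

The numbers $\frac{18}{17}$ and $\frac{64}{17}$ are chosen to match the original
statements, which we now recover. Both assume
Assumptions \ref{as:smooth}--\ref{as:global}, \eqref{eq:schedule} and
$\eta_l\le\frac1{8KL}$, and both have the form
\begin{equation}
\label{eq:original}
\Gbar\le\frac{64}{17}\,\frac{f(x_0)-f^*}{SW_2\eta_lK}+\Psi_l\sigma_l^2+\Psi_g\sigma_g^2 .
\end{equation}

\subsection{Full Participation}

\begin{corollary}[Theorem 4.1 of \citealp{sun24}]
\label{cor:full}
If $m=n$ and $\eta_lKSC_\eta(L\bar\eta+1+L^2W_1^2C_\eta)\le1$, then
\eqref{eq:original} holds with
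\[
\Psi_l=\frac{32}{17}\frac{\eta_l}{n}
\Bigl(\frac{L^2W_1^2T\bar\eta}{W_2}+L\bar\eta+1\Bigr)+\frac{160}{17}\eta_l^2L^2K,
\qquad \Psi_g=\frac{960}{17}\eta_l^2L^2K^2 .
\]
\end{corollary}

\begin{remark}[Convergence Rate]
Take $m=n$, $\bar\eta=\Theta(\sqrt{nK})$, $\eta_l=\Theta(1/(K\sqrt T))$ and
$SW_2=\Theta(T\sqrt{nK})$, within the step size conditions of
Theorem~\ref{thm:main}. The bound is then $\mathcal{O}(1/\sqrt{nKT}+1/T)$ whenever
$W_1=\mathcal{O}(\sqrt{nK})$. Since $W_1\le\bar\eta/(1-\beta_S)$, it suffices that
$\beta_S$ stay away from $1$. \citet{sun24} obtain this rate under the stronger
requirement $W_1^2=\mathcal{O}(\sqrt{nK}/S)$.
\end{remark}

\begin{remark}[Which Gaps Are Avoided?]
\label{rem:gaps}
(a) The original proof takes $\sum_{i,k}\varepsilon^i_{t,k}$ to be orthogonal to
$\sum_{i,k}\nabla f_i(x^i_{t,k})$, but later local iterates depend on earlier
errors. For $n=1$, $K=2$, $f=\cos$, $x_0=0$ and errors $\pm1$, the expected
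product in round $0$ is $\sin\eta_l>0$. We keep this cross term in
\eqref{eq:step}.

(b) The original proof shifts $x_t$ by the whole buffer. To control the shift it
uses $\frac{1-\beta_1}{1-\beta_S}\le C_\eta$, which does not follow from
\eqref{eq:schedule}. Two stages of equal length with
$(\eta,\beta,\nu)=(1,\frac12,1)$ and $(1,\frac9{10},\frac19)$ are admissible, and
the inequality then reads $5\le1$. We shift by the buffered noise alone, which is
bounded for every schedule. The buffered gradient is handled by one telescoping
estimate, Lemma~\ref{lem:filter}(b).
\end{remark}

\subsection{Partial Participation}

\begin{corollary}[Theorem 4.6 of \citealp{sun24}]
\label{cor:partial}
If $m<n$ and
\[
\eta_lKSC_\eta(1+L\bar\eta+L^2W_1^2)\le
\min\Bigl\{\frac{m(n-1)}{n(m-1)},\frac{17m}{282}\Bigr\},
\]
then \eqref{eq:original} holds with
\begin{align*}
\Psi_l&=\frac{\eta_l}{m}\Phi+15qK^2L^3\eta_l^3\Phi+\frac{160}{17}\eta_l^2L^2K,\\
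\Psi_g&=3q\eta_lK\Phi+90qK^3L^3\eta_l^3\Phi+\frac{960}{17}\eta_l^2L^2K^2,
\end{align*}
where $\Phi=\frac{32T}{17W_2}(\bar\eta+L\hat\eta^2+L^2W_1^2\bar\eta)$ and
$\hat\eta^2=\frac1S\sum_s\eta_s^2$.
\end{corollary}

\begin{remark}[What About System Heterogeneity?]
Theorem~5.1 of \citet{sun24} concerns an asynchronous variant, which we do not
treat. As printed, that theorem lacks the sampling term $q\sigma_g^2$ and is
false. Take $n=2$, $f_{1,2}(x)=\frac12(x\pm1)^2$, $x_0=0$, exact gradients, no
delays, $m=K=S=\eta_1=1$ and $\nu_1=0$. The claimed bound is $120\eta_l^2$.
However, $\E x_{t+1}^2=(1-\eta_l)^2\E x_t^2+\eta_l^2$, so
$\Gbar\to\eta_l/(2-\eta_l)$ as $T\to\infty$. This limit exceeds the bound at the
admissible value $\eta_l=10^{-3}$.
\end{remark}

\section{Conclusion}

In the norm weighted by the step sizes, server momentum is a contraction that
stays close to the identity on slowly varying inputs. These two facts, together
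with one descent step and a drift estimate, prove the convergence of multistage
FedGM. Client sampling enters only through the value of $\sigma^2$.

\appendix
\bigskip
\begin{center}{\Large\textbf{Appendix}}\end{center}

Appendix~\ref{app:related} discusses related work and the origin of the
techniques. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, and
Appendix~\ref{app:cor} proves the two corollaries.

\section{Related Work}
\label{app:related}

\subsection{Momentum and Hyperparameter Scheduling}

Shifting the iterate by the momentum buffer goes back to \citet{ghadimi}, and was
used with stochastic gradients by \citet{yan} and \citet{yu}. \citet{liu}
introduced the constraints \eqref{eq:schedule} for heavy ball momentum, and
\citet{sun21} studied multistage quasi-hyperbolic momentum on a single machine.
\citet{liu} also estimate the averaged noise and the averaged gradient separately,
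which is the closest precedent for our splitting. Their auxiliary sequence
contains the whole buffer.

A second line of work tracks the distance from the buffer to the current gradient
\citep{gitman,cutkosky,guo}. \citet{cheng} apply it to a federated method with
momentum inside the local steps. The recursion in Lemma~\ref{lem:filter}(b), and
its use with the identity \eqref{eq:polar}, come from this line. Our contribution
is the combination: we shift only the noise, track only the gradient, and measure
both in the norm $\anorm{\cdot}$. More recently, \citet{wangy} analyzed a general
single-machine momentum scheme, with constant parameters in their nonconvex
stationarity result.

\subsection{Client Drift and Partial Participation}

Drift estimates like Lemma~\ref{lem:client} are standard
\citep{karimireddy,reddi,yang}. We derive ours from the triangle inequality.
Letting unselected clients run in the analysis is also a standard device.
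\citet{wangh} use it to study FedAvg with partial participation and no momentum,
under weaker noise and heterogeneity assumptions.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The gradients are Lipschitz and the errors have finite variance, so by induction
every random vector below is square integrable.

\begin{lemma}[Clients]
\label{lem:client}
If $\gamma L\le\frac18$, then $g_t=G_t+N_t+R_t$, where $N_t$ has mean zero given
the rounds before $t$, and
\[
|N_t|\le\sigma,\qquad 147\,|R_t|^2\le|G_t|^2+96\,\zeta^2 .
\]
\end{lemma}

\begin{proof}
Fix $t$. Let every client run its local steps, whether selected or not, so that
the local trajectories are independent of $\mathcal{S}_t$. Put
$p_i=\nabla f_i(x_t)-G_t$ and $r^i_k=\nabla f_i(x^i_{t,k})-\nabla f_i(x_t)$. The
decomposition holds with
\[
N_t=\frac1{mK}\sum_{i\in\mathcal{S}_t}\sum_{k<K}(p_i+\varepsilon^i_{t,k}),\qquad
R_t=\frac1{mK}\sum_{i\in\mathcal{S}_t}\sum_{k<K}r^i_k .
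\]

\textbf{Bounding} $N_t$: Given $\mathcal{S}_t$ and the earlier rounds, the errors
are centered and mutually orthogonal. Also $\sum_ip_i=0$. So $N_t$ is centered,
and
\[
|N_t|^2\le\frac1{m^2}\Bigl(\frac mn-\frac{m(m-1)}{n(n-1)}\Bigr)\sum_i|p_i|^2
+\frac{\sigma_l^2}{mK}\le\sigma^2 ,
\]
where the first term is absent if $m=n$.

\textbf{Bounding} $R_t$: Fix $i$ and let
$b_k=(k^2|\nabla f_i(x_t)|^2+k\sigma_l^2)^{1/2}$. Smoothness and orthogonality give
\[
|r^i_k|\le L|x^i_{t,k}-x_t|
=L\eta_l\Bigl|k\nabla f_i(x_t)+\sum_{j<k}\varepsilon^i_{t,j}+\sum_{j<k}r^i_j\Bigr|
\le L\eta_l\Bigl(b_k+\sum_{j<k}|r^i_j|\Bigr).
\]
Since $b_k$ is nondecreasing and $KL\eta_l\le\frac18$, induction yields
$|r^i_k|\le\frac87L\eta_lb_k$. By Jensen's inequality and
Assumption~\ref{as:global},
\[
|R_t|^2\le\frac1{nK}\sum_{i=1}^n\sum_{k<K}|r^i_k|^2
\le\frac{64}{49}L^2\eta_l^2\Bigl(\frac{K^2}{3}\bigl(|G_t|^2+\sigma_g^2\bigr)
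+\frac K2\sigma_l^2\Bigr)
\le\frac{|G_t|^2+96\zeta^2}{147}.\qedhere
\]
\end{proof}

\begin{lemma}[Server]
\label{lem:filter}
Let $y$ and $v$ be sequences of random vectors.
\begin{itemize}
\item[(a)] $|(My)_t|\le\max_j|y_j|$ and $\anorm{Hy}\le\anorm{y}$.
\item[(b)] If $|y_{t+1}-y_t|\le\alpha_t|v_t|$ for all $t<T$, then
$\anorm{Hy-y}^2\le\frac wA|y_0|^2+C_\eta w^2\anorm{v}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both $(My)_t$ and $(Hy)_t$ are convex combinations of $0,y_0,\dots,y_t$ with
deterministic weights. This gives the first claim. It also gives
$|(Hy)_t|^2\le(Hc)_t$ for the scalars $c_t=|y_t|^2$. Summing
\eqref{eq:conservation} for $c$ shows that
$\sum_{t<T}\alpha_t(c_t-(Hc)_t)=w(Mc)_T\ge0$, which proves the second claim.

(b) Let $e=My-y$. Then $(Hy-y)_t=\theta_te_t$, $e_0=-y_0$ and
$e_{t+1}=\beta_te_t+(y_t-y_{t+1})$. By convexity,
\[
|e_{t+1}|^2\le\beta_t|e_t|^2+\frac{\alpha_t^2|v_t|^2}{1-\beta_t}.
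\]
Use the nonincreasing weights $\lambda_t=\max_{t\le j<T}\theta_j\le1$, with
$\lambda_T=0$. For $j\ge t$, \eqref{eq:balance} and \eqref{eq:schedule} give
$\alpha_t\theta_j=\frac{\alpha_t}{\alpha_j}w(1-\beta_j)\le C_\eta w(1-\beta_t)$, so
$\alpha_t\lambda_t\le C_\eta w(1-\beta_t)$. Therefore
\[
\alpha_t\theta_t^2|e_t|^2\le w\lambda_t(1-\beta_t)|e_t|^2
\le w\lambda_t|e_t|^2-w\lambda_{t+1}|e_{t+1}|^2+C_\eta w^2\alpha_t|v_t|^2 .
\]
Sum over $t<T$ and divide by $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $D=(f(x_0)-f^*)/A$, $\kappa=\gamma L\eta_1$ and $\rho=Lw$. The second step
size condition reads $\kappa+2C_\eta\rho\le\frac{18}{17}$, where $C_\eta\ge1$. Let
$u=H(G+R)$ be the server's direction without its noise part, and let
$U=\anorm{u}$. By \eqref{eq:weights},
\begin{equation}
\label{eq:polar}
\Gbar=2\langle G,u\rangle_\alpha+\anorm{u-G}^2-U^2 .
\end{equation}

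\textbf{Bounding} $\langle G,u\rangle_\alpha$: Let $z_t=x_t-w(MN)_t$. By
\eqref{eq:conservation} and Lemma~\ref{lem:filter}(a),
\[
z_0=x_0,\qquad z_{t+1}=z_t-\alpha_t(u_t+N_t),\qquad |\nabla f(z_t)-G_t|\le\rho\sigma .
\]
Both $z_t$ and $u_t-(1-\theta_t)R_t$ are determined before round $t$. Hence
$\E\langle\nabla f(z_t),N_t\rangle=0$, and
\begin{equation}
\label{eq:step}
|u_t+N_t|^2\le|u_t|^2+2|R_t|\sigma+\sigma^2\le|u_t|^2+2|R_t|^2+\tfrac32\sigma^2 .
\end{equation}
Smoothness of $f$ now gives
\[
\E f(z_{t+1})\le\E f(z_t)-\alpha_t\E\langle G_t,u_t\rangle+\alpha_t\rho\sigma|u_t|
+\tfrac L2\alpha_t^2\bigl(|u_t|^2+2|R_t|^2+\tfrac32\sigma^2\bigr).
\]
Sum over $t<T$ and multiply by $2/A$. Using $f(z_T)\ge f^*$, $L\alpha_t\le\kappa$,
$\frac1A\sum_t\alpha_t|u_t|\le U$ and \eqref{eq:weights}, we get
\begin{equation}
\label{eq:descent}
2\langle G,u\rangle_\alpha\le2D+2\rho\sigma U+\kappa U^2+2\kappa\anorm{R}^2
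+\tfrac32\gamma L\bar\eta\,\sigma^2 .
\end{equation}

\textbf{Bounding} $\anorm{u-G}$: Smoothness gives
$|G_{t+1}-G_t|\le\alpha_t|L(Hg)_t|$, and $\anorm{Hg}=\anorm{u+HN}\le U+\sigma$.
It also gives $f^*\le f(x_0-G_0/L)\le f(x_0)-|G_0|^2/(2L)$, so
$\frac wA|G_0|^2\le2\rho D$. Since $u-G=HR+(HG-G)$,
\begin{equation}
\label{eq:track}
\begin{aligned}
\anorm{u-G}^2
&\underset{(i)}{\le}6\anorm{HR}^2+\tfrac65\anorm{HG-G}^2\\
&\underset{(ii)}{\le}6\anorm{R}^2+\tfrac65\bigl(2\rho D+C_\eta\rho^2(U+\sigma)^2\bigr)
\underset{(iii)}{\le}6\anorm{R}^2+\tfrac{22}{17}D+\tfrac23\rho(U+\sigma)^2 .
\end{aligned}
\end{equation}
Here $(i)$ is Young's inequality, $(ii)$ is Lemma~\ref{lem:filter}, and $(iii)$
uses $\rho\le C_\eta\rho\le\frac9{17}$.

\textbf{Combining the bounds}: Substituting \eqref{eq:descent} and
\eqref{eq:track} into \eqref{eq:polar} gives
\[
\Gbar\le\tfrac{56}{17}D+\tfrac32\gamma L\bar\eta\,\sigma^2
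+\rho\bigl[2\sigma U+\tfrac23(U+\sigma)^2-2U^2\bigr]
+(\kappa+2\rho-1)U^2+(2\kappa+6)\anorm{R}^2 .
\]
The bracket equals $\frac{11}4\sigma^2-\frac43(U-\frac54\sigma)^2$, so it is at
most $3\sigma^2$. By Lemma~\ref{lem:filter}(a) and Young's inequality,
\[
(\kappa+2\rho-1)U^2\le\tfrac1{17}\bigl(\anorm{G}+\anorm{R}\bigr)^2
\le\tfrac1{16}\Gbar+\anorm{R}^2 .
\]
Finally $2\kappa+7\le\frac{155}{17}<\frac{147}{16}$, so Lemma~\ref{lem:client} gives
$(2\kappa+7)\anorm{R}^2\le\frac1{16}\Gbar+6\zeta^2$. Altogether,
\[
\tfrac78\,\Gbar\le\tfrac{56}{17}D+\tfrac32\gamma L(\bar\eta+2W_1)\sigma^2+6\zeta^2 .
\]
Multiplying by $\frac87$ proves the theorem.
\end{proof}

\section{Proof of Corollary \ref{cor:full} and Corollary \ref{cor:partial}}
\label{app:cor}

\begin{proof}
Let $Q=1+L\bar\eta+L^2W_1^2$, so that $L(\bar\eta+2W_1)\le Q$. The minimum in
Corollary~\ref{cor:partial} is at most $\frac{18}{17}$: use its second entry for
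$m\le17$ and its first entry for $m\ge18$. The hypothesis of either corollary
thus gives $\gamma C_\eta Q\le\frac{18}{17}$. Since $\eta_1\le C_\eta\bar\eta$, we
have $\gamma L(\eta_1+2C_\eta W_1)\le\gamma C_\eta Q$. So
Theorem~\ref{thm:main} applies, and yields \eqref{eq:original} with the
coefficients
\[
\Psi_l'=\tfrac{12}7Q\,\frac{\eta_l}m+7\eta_l^2L^2K,\qquad
\Psi_g'=\tfrac{12}7Q\,q\eta_lK+7\eta_l^2L^2K^2 .
\]
Now $T\bar\eta\ge\frac1S\sum_sT_s\eta_s=W_2$ and $\hat\eta^2\ge\bar\eta^2$. Hence
the parenthesis in Corollary~\ref{cor:full} is at least $Q$, and
$\Phi\ge\frac{32}{17}Q$. As $\frac{12}7<\frac{32}{17}$, $7<\frac{160}{17}$, and
$q=0$ for $m=n$, we have $\Psi_l'\le\Psi_l$ and $\Psi_g'\le\Psi_g$ in both cases.
\end{proof}

\end{document}
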